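\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,palatino,cite}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dms}{\mathcal{D}_{\mathrm{ms}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Proj}{\mathsf{P}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\renewcommand{\thesection}{\Roman{section}}

\title{\bf\sf A Short Convergence Proof for Flexible Optimization\\ with Humans in the Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When users react to the decisions of a stochastic primal-dual method, must its analysis separate sampling noise from distribution shift? Must the noise be controlled anywhere other than at the equilibrium?

We show that neither is needed for the main convergence theorem of Simonetto's flexible optimization framework. One scalar Lipschitz function carries both effects, and the error bound follows from two inequalities, with the original rate and on the whole original range of step sizes. Existence and uniqueness of the equilibrium are proved as well. The printed theorem needs two corrections, which we show to be unavoidable: its equality must be an inequality, and its noise condition must be the one its proof uses, or else a factor $\sqrt2$ appears.
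\end{abstract}

\section{INTRODUCTION}

Flexible optimization~\cite{simonetto} offers each user of a cyber-physical system an interval of decisions, such as a range of thermostat settings. What users pick depends on what they are offered, so designing the intervals is a saddle-point problem with a decision-dependent distribution. The main result, \cite[Thm.~1]{simonetto}, bounds the expected distance from the iterates of a stochastic primal-dual method to the equilibrium of this problem.

This paper looks for the most direct route to that bound. The idea is to watch how far the sampled gradient \emph{at the equilibrium} lies from its equilibrium mean. This distance $r(z)$ is a scalar, $L$-Lipschitz function of the users' choice $z$, and it does not change along the iterations. With $e_k$ the error at step $k$, and with constants defined below, the error analysis reads
\[
e_{k+1}\le q\,e_k+\eta\,r(z_k),\qquad \E[r(z_k)]\le\bar\sigma+\varepsilon L\,\E[e_k].
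\]

On one side, the closest analyses compare each random step with an averaged step taken from the same point. The proof in~\cite{simonetto} thus splits the error into contraction, distribution shift and noise, as Wood, Bianchin and Dall'Anese~\cite{wbd} do for minimization. It imports from Wood and Dall'Anese~\cite{wd} a gradient-deviation lemma, proved by Kantorovich--Rubinstein duality, and the theory of equilibria, built on Kakutani's theorem and on a retraining map. A variant~\cite{wdonline} uses strong monotonicity of the averaged gradient; it needs the same lemma, and it covers at most half of the step-size interval considered here. The averaged step and a uniform noise bound also underlie the recent work~\cite{lbd}.

On the other side, measuring noise at the solution is a familiar device when the distribution is fixed~\cite{bm,nsw}, and we borrow it. It is also akin to Ollivier's bound on the distance from a point to the invariant law of a contracting Markov chain, in terms of a single jump from that point~\cite{ollivier}. Our observation is that, when the distribution moves, the same term absorbs the shift with no loss in the constants.

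The contributions are the following.

\textbf{[1]} We prove the error bound without an intermediate averaged step or a separate shift term. The result is stronger than the original one, since the noise enters at a single point. The only outside tools are Banach's fixed-point theorem and the basic properties of Euclidean projections.

\textbf{[2]} We determine what is true under the noise condition printed in~\cite{simonetto}, and we recover the companion result on misspecified user models, \cite[Thm.~2]{simonetto}, with a smaller constant.

\section{Problem formulation}

The decision $y=(x,\beta)\in\reals^n\times\reals^n_+$ offers user $i$ the interval $[x_i-\beta_i,x_i+\beta_i]$. The user selects $x_i+\beta_iz_i$, where $z\in Z:=[-1,1]^n$ has law $\D(y)$. In~\cite{simonetto}, a cost $g$ and a Chernoff bound on $m$ chance constraints lead to the regularized Lagrangian
\begin{equation}\label{eq.lag}
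\phi(y,\lambda,z)=g(y)+\sum_{j=1}^m\lambda_j\Big(\exp\big[h_j(x+\mathrm{diag}(\beta)z)/u\big]-\delta\Big)-\frac{\nu}{2}\|\lambda\|^2 .
\end{equation}
This particular form plays no role in the proofs, and $\phi$ may be any continuous function satisfying Assumption~\ref{as.1} below.

The pair $p=(y,\lambda)$ ranges over a compact convex search set $\C=\mathcal Y\times\mathcal M$ with more than one point, and $\Proj$ is the Euclidean projection onto $\C$. For a law $\pi$ on $Z$, write $\Phi_\pi(y,\lambda):=\E_{z\sim\pi}[\phi(y,\lambda,z)]$. A point $\bar p=(\bar y,\bar\lambda)$ is an \emph{equilibrium} if
\begin{equation}\label{eq.eq}
\bar y\in\arg\min_{y\in\mathcal Y}\max_{\lambda\in\mathcal M}\Phi_{\D(\bar y)}(y,\lambda),\qquad
\bar\lambda\in\arg\max_{\lambda\in\mathcal M}\min_{y\in\mathcal Y}\Phi_{\D(\bar y)}(y,\lambda).
\end{equation}
The Wasserstein distance $W_1(\pi,\pi')$ is the infimum of $\E\|z-z'\|$ over all couplings of $z\sim\pi$ and $z'\sim\pi'$.

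\section{BOUNDING THE STOCHASTIC METHOD}

\subsection{Algorithm and assumptions}

With $\psi:=(\nabla_y\phi,-\nabla_\lambda\phi)$ and a step size $\eta>0$, the method of~\cite{simonetto} is
\begin{equation}\label{eq.pd}
z_k\sim\D(y_k),\qquad p_{k+1}=\Proj\big[p_k-\eta\,\psi(p_k,z_k)\big],
\end{equation}
where the law of $z_k$ is conditional on the past. We take $p_0\in\C$; any other start enters $\C$ after one step. The hypotheses are those of~\cite{simonetto}, required only on $\C$.

\begin{assumption}\label{as.1}
(a) For each $z$, the function $\phi$ is continuously differentiable in $p$, $\mu$-strongly convex in $y$ and $\mu$-strongly concave in $\lambda$.

(b) The map $\psi$ is $L$-Lipschitz in $p$ for each $z$, and $L$-Lipschitz in $z$ for each $p$.

(c) For all $y,y'\in\mathcal Y$, one has $W_1(\D(y),\D(y'))\le\varepsilon\|y-y'\|$. \hfill$\diamond$
\end{assumption}

Let $\xi(p,z):=\psi(p,z)-\E_{\omega\sim\D(y)}[\psi(p,\omega)]$ be the gradient noise, with blocks $\xi_y$ and $\xi_\lambda$. The last step of the proof in~\cite[App.~II]{simonetto} uses the condition
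\begin{equation}\label{eq.joint}
\E_{z\sim\D(y)}\|\xi(p,z)\|\le\sigma\qquad\text{for all }p,
\end{equation}
whereas the condition printed as~\cite[Eq.~(16)]{simonetto} is
\begin{equation}\label{eq.block}
\E_{z\sim\D(y)}\|\xi_y(p,z)\|\le\frac{\sigma}{\sqrt2},\qquad
\E_{z\sim\D(y)}\|\xi_\lambda(p,z)\|\le\frac{\sigma}{\sqrt2}\qquad\text{for all }p.
\end{equation}
If the two means in~\eqref{eq.block} are read as root mean squares, in keeping with the word ``variance'' in~\cite{simonetto}, then~\eqref{eq.joint} follows by Jensen's inequality. Read literally, they give $\E\|\xi\|\le\E\|\xi_y\|+\E\|\xi_\lambda\|\le\sqrt2\,\sigma$. We cover both readings.

\subsection{Main result}

\begin{theorem}\label{th.1}
Suppose that Assumption~\ref{as.1} holds, that $\varepsilon L<\mu$, and that
\begin{equation}\label{eq.step}
0<\eta<\frac{2(\mu-\varepsilon L)}{L^2(1-\varepsilon^2)}.
\end{equation}
Set $q:=\sqrt{1-2\eta\mu+\eta^2L^2}$ and $\varrho:=q+\eta\varepsilon L$. Then $\varrho<1$, there is exactly one equilibrium $\bar p$, and the iterates~\eqref{eq.pd} satisfy, for every $k\ge0$,
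\begin{equation}\label{eq.main}
\E\|p_k-\bar p\|\le\varrho^k\|p_0-\bar p\|+\frac{\eta\bar\sigma}{1-\varrho},
\qquad \bar\sigma:=\E_{z\sim\D(\bar y)}\|\xi(\bar p,z)\|.
\end{equation}
In particular, under~\eqref{eq.joint},
\begin{equation}\label{eq.limsup}
\limsup_{k\to\infty}\E\|p_k-\bar p\|\le\frac{\eta\sigma}{1-\varrho},
\end{equation}
and under the literal condition~\eqref{eq.block} the same holds with $\sqrt2\,\sigma$ in place of $\sigma$.
\end{theorem}

\begin{proof}
See Appendix~\ref{ap.2}, which uses the two elementary estimates of Appendix~\ref{ap.1}.
\end{proof}

The step sizes, the rate $\varrho$ and the radius in~\eqref{eq.limsup} are those of~\cite[Thm.~1]{simonetto}. There, \eqref{eq.limsup} is printed with an equality sign, although only an upper bound is argued. Equality cannot hold in general: enlarging $\sigma$ preserves the hypotheses and does not change the iterates. Section~\ref{sec.ex} shows that the factor $\sqrt2$ under~\eqref{eq.block} cannot be removed either.

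Bound~\eqref{eq.main} says more than~\eqref{eq.limsup}. For instance, if users respond deterministically to the equilibrium offer, then $\bar\sigma=0$ and the expected error vanishes geometrically, even when they respond randomly to every other offer.

\section{THE MODEL-BASED METHOD}

To avoid querying users at every step, \cite{simonetto} also runs the method on a model $\Dms$ of their behavior,
\begin{equation}\label{eq.ms}
p_{k+1}=\Proj\big[p_k-\eta\,\E_{z\sim\Dms(y_k)}[\psi(p_k,z)]\big].
\end{equation}

\begin{assumption}\label{as.2}
For all $y\in\mathcal Y$, one has $W_1(\Dms(y),\D(y))\le B$. \hfill$\diamond$
\end{assumption}

\begin{theorem}\label{th.2}
Under Assumptions~\ref{as.1} and~\ref{as.2}, with $\varepsilon L<\mu$ and $\eta$ as in~\eqref{eq.step}, the iterates~\eqref{eq.ms} satisfy
\[
\|p_k-\bar p\|\le\varrho^k\|p_0-\bar p\|+\frac{\eta LB}{1-\varrho}.
\]
\end{theorem}

\begin{proof}
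See Appendix~\ref{ap.3}.
\end{proof}

The limiting radius is smaller than that of~\cite[Thm.~2]{simonetto} by a factor $\sqrt2$, because the primal and dual blocks are estimated together.

\section{SHARPNESS}\label{sec.ex}

The examples below justify the form of Theorem~\ref{th.1} and are not used in its proof. Both have $n=2$, $m=1$ and $\eta=1$.

\begin{example}
Let $\mathcal Y=[-1,1]^2\times[0,1]^2$, $\mathcal M=[0,2]$ and
\[
\phi(y,\lambda,z)=\tfrac12\|y-(z_1,0,0,0)\|^2-\tfrac12(\lambda-1-z_2)^2 .
\]
Here $\mu=L=1$, the step $\eta=1$ is admissible for every $\varepsilon<1$, and $\varrho=\varepsilon$. If each $\D(y)$ has mean zero, then $\bar p=(0,0,0,0,1)$ and $p_{k+1}-\bar p=(z_{k,1},0,0,0,z_{k,2})$.

First let $\D(y)$ be uniform on the four points $(\pm1,0)$, $(0,\pm1)$, so that $\varepsilon=0$. Condition~\eqref{eq.block} holds with $\sigma=1/\sqrt2$, and for every $k\ge1$ the error is $1=\sqrt2\,\eta\sigma/(1-\varrho)$. The factor $\sqrt2$ is therefore attained.

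Next fix $0<\theta\le1-\varepsilon$. Let $\D(y)$ split the mass $\theta+\varepsilon|x_1|$ equally between $(\pm1,0)$ and put the rest at the origin. Then Assumption~\ref{as.1}(c) holds, $\bar\sigma=\theta$, and $\E\|p_{k+1}-\bar p\|=\theta+\varepsilon\,\E\|p_k-\bar p\|$ for $k\ge1$. The radius in~\eqref{eq.main} is thus attained in the limit, for every $\varepsilon\in[0,1)$. \hfill$\diamond$
\end{example}

\begin{example}
Bound~\eqref{eq.limsup} can fail under~\eqref{eq.block} even for the Lagrangian~\eqref{eq.lag} and a law with full support, the hypotheses being imposed on $\C$. Let $z$ be uniform on $Z$, so that $\varepsilon=0$. Put $U=\|z\|/2$ and $V=b|z_1+z_2|$, with $b>0$ chosen so that $\E U=\E V$. For small $c>0$, take
\[
g(y)=\tfrac12\|y-(0,0,b,b)\|^2,\qquad h(v)=c(v_1+v_2),\qquad u=\nu=1,\qquad\delta=\tfrac12,
\]
and let $\C$ be the box of half-width $\sqrt c$ around $p^\circ=(0,0,b,b,\frac12)$. With $H=\exp[h(x+\mathrm{diag}(\beta)z)]$, we have $\psi=p-p^\circ+R$, where, uniformly on $\C\times Z$,
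\[
R=\big(c\lambda H\,(1,1,z_1,z_2),\;1-H\big)
=c\,\big(\tfrac12,\tfrac12,\tfrac{z_1}{2},\tfrac{z_2}{2},-b(z_1+z_2)\big)+O(c^{3/2}).
\]
The first derivatives of $R$ are $O(c)$. Hence $\mu=1$, $L=1+O(c)$, the step $\eta=1$ is admissible, and $\varrho=O(\sqrt c)$. The projection is inactive, so $p_{k+1}=p^\circ-R(p_k,z_k)$ and $\bar p=p^\circ-\E[R(\bar p,z)]$. Consequently, for $k\ge1$,
\[
\E\|p_k-\bar p\|=c\,\E\sqrt{U^2+V^2}+O(c^{3/2}),
\]
while~\eqref{eq.block} holds with $\sigma=c\,\E[U+V]/\sqrt2+O(c^{3/2})$. Now $\sqrt{U^2+V^2}\ge(U+V)/\sqrt2$, strictly on the event $U\ne V$, which has positive probability. Thus~\eqref{eq.limsup} fails for small $c$. \hfill$\diamond$
\end{example}

\section{CONCLUSIONS}

Evaluating the sampled gradient at the equilibrium merges noise and distribution shift into one scalar term. This shortens the convergence proof for flexible optimization, and it shows that the error radius is controlled by how users respond to the equilibrium offer. Whether the same device helps with the optimistic primal-dual methods mentioned in~\cite{simonetto} is left for future work.

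\appendix

\section{Two elementary estimates}\label{ap.1}

Both estimates are classical; the first is the usual one for projection methods~\cite[Ch.~12]{fp}. For $p,p'\in\C$ and $z\in Z$, Assumption~\ref{as.1}(a) gives
\[
\phi(y',\lambda,z)-\phi(y,\lambda',z)\ge\langle\psi(p,z),p'-p\rangle+\tfrac\mu2\|p'-p\|^2 .
\]
Exchanging $p$ with $p'$ and adding yields $\langle\psi(p,z)-\psi(p',z),p-p'\rangle\ge\mu\|p-p'\|^2$. With Assumption~\ref{as.1}(b), this shows that $\mu\le L$ and, on expanding the square, that
\begin{equation}\label{eq.A}
\big\|p-p'-\eta\big(\psi(p,z)-\psi(p',z)\big)\big\|\le q\,\|p-p'\|.
\end{equation}

Next, let $f$ be $L$-Lipschitz on $Z$, with scalar or vector values. Any coupling of $z\sim\pi$ and $z'\sim\pi'$ satisfies $\|\E[f(z)-f(z')]\|\le L\,\E\|z-z'\|$, and therefore
\begin{equation}\label{eq.B}
\|\E_\pi f-\E_{\pi'}f\|\le L\,W_1(\pi,\pi').
\end{equation}

\section{Proof of Theorem~\ref{th.1}}\label{ap.2}

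\emph{The rate.} Since $\varepsilon<\mu/L\le1$, condition~\eqref{eq.step} gives $\eta\varepsilon L\le2\varepsilon/(1+\varepsilon)<1$ and
\[
(1-\eta\varepsilon L)^2-q^2=\eta\big(2(\mu-\varepsilon L)-\eta L^2(1-\varepsilon^2)\big)>0 .
\]
Hence $\varrho<1$.

\medskip
\noindent\emph{The error bound.} As verified in the last step below, the equilibrium is the unique solution of
\begin{equation}\label{eq.fix}
\bar p=\Proj[\bar p-\eta\bar\psi],\qquad\bar\psi:=\E_{z\sim\D(\bar y)}[\psi(\bar p,z)].
\end{equation}
Put $e_k:=\|p_k-\bar p\|$ and $r(z):=\|\psi(\bar p,z)-\bar\psi\|$. Since $\Proj$ is nonexpansive, \eqref{eq.A} at $z=z_k$ gives
\[
e_{k+1}\le\big\|p_k-\bar p-\eta\big(\psi(p_k,z_k)-\bar\psi\big)\big\|\le q\,e_k+\eta\,r(z_k).
\]
The function $r$ is $L$-Lipschitz and has mean $\bar\sigma$ under $\D(\bar y)$, so~\eqref{eq.B} gives
\[
\E[r(z_k)\mid p_k]\le\bar\sigma+L\,W_1(\D(y_k),\D(\bar y))\le\bar\sigma+\varepsilon L\,e_k .
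\]
Thus $\E[e_{k+1}]\le\varrho\,\E[e_k]+\eta\bar\sigma$, and~\eqref{eq.main} follows by induction. Finally, $\bar\sigma\le\sigma$ under~\eqref{eq.joint}, and $\bar\sigma\le\sqrt2\,\sigma$ under~\eqref{eq.block}.

\medskip
\noindent\emph{The equilibrium.} This step replaces the results on equilibria that~\cite{simonetto} quotes from~\cite{wd}. It rests on the standard contraction estimate for exact gradient steps, cf.~\cite{perdomo,wbd}. Let $T_\pi(p):=\Proj[p-\eta\,\E_\pi\psi(p,\cdot)]$. Averaging~\eqref{eq.A} over $z\sim\pi$ and applying~\eqref{eq.B} to $\psi(p',\cdot)$, we get
\begin{equation}\label{eq.T}
\|T_\pi(p)-T_{\pi'}(p')\|\le q\,\|p-p'\|+\eta L\,W_1(\pi,\pi').
\end{equation}
So $p\mapsto T_{\D(y)}(p)$ is a $\varrho$-contraction of $\C$, and~\eqref{eq.fix} has exactly one solution by Banach's theorem.

It remains to see that~\eqref{eq.fix} is equivalent to~\eqref{eq.eq}. Since $\psi$ is bounded on $\C\times Z$, we may differentiate $\Phi_\pi$ under the expectation. The two blocks of $p=T_\pi(p)$ are then the optimality conditions for $y$ to minimize the convex function $\Phi_\pi(\cdot,\lambda)$ on $\mathcal Y$, and for $\lambda$ to maximize the concave function $\Phi_\pi(y,\cdot)$ on $\mathcal M$. The fixed points of $T_\pi$ are therefore the saddle points of $\Phi_\pi$. One exists, because $T_\pi$ is a $q$-contraction, so $\min\max\Phi_\pi=\max\min\Phi_\pi=:v$. Hence $y$ and $\lambda$ solve the min-max and max-min problems if and only if $\Phi_\pi(y,\lambda')\le v\le\Phi_\pi(y',\lambda)$ for all $(y',\lambda')\in\C$, that is, if and only if $(y,\lambda)$ is a saddle point. Taking $\pi=\D(\bar y)$ gives the equivalence. \qed

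\section{Proof of Theorem~\ref{th.2}}\label{ap.3}

Here $p_{k+1}=T_{\Dms(y_k)}(p_k)$ and $\bar p=T_{\D(\bar y)}(\bar p)$. By the triangle inequality, $W_1(\Dms(y_k),\D(\bar y))\le B+\varepsilon\|p_k-\bar p\|$. Hence~\eqref{eq.T} gives $\|p_{k+1}-\bar p\|\le\varrho\,\|p_k-\bar p\|+\eta LB$, and the claim follows by induction. \qed

\end{document}
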